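\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ES}{\mathrm{ES}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Fq}{\breve{F}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{A Strassen Theorem for Value-at-Risk and Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the law of a risk forecast and the law of a loss can be coupled so that the forecast is calibrated. For the mean, the answer is the convex order, by Strassen's theorem. We give the answer for the jointly elicitable pair of Value-at-Risk (VaR) and Expected Shortfall (ES). The loss and the ES forecast are assumed integrable, and any $\alpha$-quantile is accepted as VaR. A calibrated coupling exists if and only if the VaR forecast does not exceed the ES forecast, an explicit increasing sequence of functions of one variable stays below the tail of the loss distribution, and an explicit inequality holds for all families of disjoint intervals. For finitely supported laws this is a finite test.

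Furthermore, for any real-valued monotone functional that is continuous in weighted total variation, elicitable or not, we prove that calibration is attainable as soon as over-prediction and under-prediction are separately attainable. From this we characterise the laws of the conditional ES of an integrable loss that is bounded from below. As applications, among couplings in which VaR is calibrated and ES is not under-predicted, we find one that is simultaneously optimal for all integrable generalised piecewise linear scores, and we derive sharp bounds on the average conditional ES.
\end{abstract}

\noindent\textbf{Key words.} Optimal transport, Strassen's theorem, calibration, elicitability, scoring functions, risk measures, Expected Shortfall

\section{Introduction}

This work studies the calibration of risk forecasts as a constraint in optimal transport (OT). Pesenti and Vanduffel \cite{PV} take scoring functions as costs in the Monge-Kantorovich (MK) problem. Their MK divergence is the best expected score that a forecast with a given law can achieve against a loss with a given law, and they show for many real-valued functionals that the comonotonic coupling attains it. If the law of the forecast has no atoms, this coupling makes the loss a function of the forecast. It is then calibrated, meaning that the forecast equals the functional of the conditional law of the loss \cite{GR,NZ}, only if forecast and loss coincide. This raises the question of which pairs of marginals admit a calibrated coupling. Equivalently, given the law of a loss, which laws can its conditional risk have as the conditioning information varies?

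For the mean, calibrated couplings are martingale couplings. They exist exactly when the marginals are in convex order \cite{Blackwell,Strassen}, a fact on which martingale OT is built \cite{BJ}. For a quantile, the attainable laws form an interval in the usual stochastic order \cite{YZ}; see also \cite{BD} and \cite{KW}, where analogues for other statistics are asked for. For real-valued statistics defined by a first-order condition, \cite{KCW} develops duality and the structure of optimal couplings when the law of the forecast is free, and \cite{YY} characterises the integral stochastic orders that admit a coupling theorem. Convex duality also gives an abstract criterion for linear constraints, which ranges over all continuous test functions \cite{Strassen}.

Banking regulation uses Expected Shortfall (ES) together with Value-at-Risk (VaR). ES is not elicitable \cite{Gneiting}, whereas the pair (VaR, ES) is \cite{FZ}, and for this reason the two are commonly backtested jointly \cite{NZ}. To our knowledge, no explicit description of the attainable laws is available for the pair or for ES alone. Our main result, Theorem~\ref{thm:main}, gives one for the pair. It requires only that the loss and the ES forecast be integrable, with VaR understood as any $\alpha$-quantile. The difficulty is that the VaR forecast is a random barrier, which the tail of the loss must stay above and the body below, while the division of the loss distribution into body and tail is not given. We prove a version of Strassen's theorem with such a barrier, solve the two problems in which ES may be missed on one side only, and show that solutions of these two problems can be spliced into an exact one.

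For real-valued functionals the splicing principle needs no elicitability. Theorem~\ref{thm:monotone} establishes it for all monotone functionals that are continuous in a weighted total variation norm, including all finite law-invariant convex risk measures on $L^p$, $1\le p<\infty$. We do not solve the one-sided problems explicitly in this generality. We do solve them for ES, when the loss is integrable and bounded from below, in Theorem~\ref{thm:ES}.

The remainder has three parts. Section~\ref{sec:setup} recalls the scores of the pair (VaR, ES) and defines calibrated couplings. Section~\ref{sec:existence} contains the existence theorems. Section~\ref{sec:app} applies them to a constrained MK problem and to bounds on the average conditional ES.

\section{Calibrated couplings induced by risk functionals}\label{sec:setup}

\subsection{Elicitability of Value-at-Risk and Expected Shortfall}

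Fix $\alpha\in(0,1)$ and set $\beta:=1-\alpha$. The left-continuous quantile function of a law $\rho$ on $\R$ is $\Fq_\rho$, and $\st$ is the usual stochastic order. The words increasing and decreasing are meant in the weak sense. We enlarge probability spaces, and glue couplings along common marginals, without further comment.

\begin{definition}[VaR and ES]
A number $v$ is an $\alpha$-quantile, or VaR, of $\rho$ if $\rho(-\infty,v)\le\alpha\le\rho(-\infty,v]$. The Expected Shortfall of $\rho$ is $\ES(\rho):=\beta^{-1}\int_\alpha^1\Fq_\rho(u)\,\d u$.
\end{definition}

For an increasing function $g$, the generalised piecewise linear score is
\[
S_g(v,y):=\big(\Id_{\{y\le v\}}-\alpha\big)\big(g(v)-g(y)\big).
\]

\begin{proposition}[Elicitability of the pair -- \cite{RU,FZ}]
If $\rho$ has finite mean, then
\begin{equation}\label{eq:RU}
\ES(\rho)=\min_{v\in\R}\Big\{v+\frac1\beta\int(y-v)_+\,\rho(\d y)\Big\},
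\end{equation}
and the minimisers are the $\alpha$-quantiles of $\rho$. Let $g$ be increasing and $\rho$-integrable, and let $\phi$ be differentiable, strictly increasing and strictly concave. Then the $\rho$-expectation of the score
\begin{equation}\label{eq:FZ}
S(v,z,y):=S_g(v,y)+\phi(z)+\phi'(z)\big(v+\beta^{-1}(y-v)_+-z\big)
\end{equation}
is minimal exactly when $v$ is an $\alpha$-quantile of $\rho$ and $z=\ES(\rho)$.
\end{proposition}

\subsection{Calibrated couplings}

Let $\nu$ be the law of a loss $Y$, and let $\mu$ be the law of a forecast $X=(V,Z)$, in which $V$ predicts VaR and $Z$ predicts ES. The following assumption is in force whenever the pair is considered.

\begin{assumption}[Marginals]\label{asm}
The variables $Y$ and $Z$ are integrable, and $V\le Z$ a.s.
\end{assumption}

\begin{definition}[Calibrated coupling]
A coupling $(X,Y)$ of $\mu$ and $\nu$ is \emph{VaR-calibrated} if $V$ is a.s.\ an $\alpha$-quantile of the conditional law of $Y$ given $X$. Write $\ES(Y|X)$ for the ES of that law. A VaR-calibrated coupling is \emph{conservative} if $\ES(Y|X)\le Z$ a.s., and \emph{calibrated} if $\ES(Y|X)=Z$ a.s.
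\end{definition}

Thus a coupling is calibrated when the forecast minimises the conditional expectation of \eqref{eq:FZ}. By \eqref{eq:RU}, this means that
\[
\P(Y<V\,|\,X)\le\alpha\le\P(Y\le V\,|\,X)\qquad\text{and}\qquad\E[(Y-V)_+\,|\,X]=\beta(Z-V).
\]
In particular, the inequality $V\le Z$ is necessary for calibration. Moreover, by the tower property, a forecast that is correct given a $\sigma$-field larger than $\sigma(X)$ is also correct given $X$. Conditioning on $X$ is therefore no restriction.

We write $\bar F(r):=\nu[r,\infty)$ and $\bar G(r):=\P(V\ge r)$. Let $\nu^-$ and $\nu^+$ be the images under $\Fq_\nu$ of the uniform laws on $(0,\alpha)$ and $(\alpha,1)$. Then $\nu=\alpha\nu^-+\beta\nu^+$, the mean of $\nu^+$ is $\ES(\nu)$, and every measure $\eta\le\nu$ of mass at most $\beta$ satisfies
\begin{equation}\label{eq:top}
\eta[r,\infty)\le\min\{\beta,\bar F(r)\}=\beta\,\nu^+[r,\infty),\qquad r\in\R.
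\end{equation}
It is useful to record on which event the loss lies in its conditional tail; compare the tail events of \cite{WZ}.

\begin{definition}[Marked coupling]
A \emph{marked coupling} is a coupling $(X,Y)$ of $\mu$ and $\nu$ together with a Bernoulli$(\beta)$ variable $A$, independent of $X$, such that $Y\ge V$ on $\{A=1\}$ and $Y\le V$ on $\{A=0\}$. Its \emph{tail measure} is $\eta:=\P(Y\in\cdot\,,A=1)$.
\end{definition}

\begin{lemma}[Body and tail]\label{lem:mark}
A coupling is VaR-calibrated if and only if it can be marked, and then $\ES(Y|X)=\beta^{-1}\E[AY|X]$. There is a marked coupling with tail measure $\eta$ and with $\ES(Y|X)=m(X)$ if and only if
\begin{enumerate}
\item[$(i)$] $\eta\le\nu$ has mass $\beta$, and $\eta[r,\infty)\ge\bar F(r)-\alpha\bar G(r)$ for all $r$;
\item[$(ii)$] there is a coupling $(X,W)$ of $\mu$ and $\eta/\beta$ with $W\ge V$ and $\E[W|X]=m(X)$.
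\end{enumerate}
\end{lemma}

\begin{proof}
The conditional distributional transform \cite{Rueschendorf} gives a uniform variable $U$, independent of $X$, such that $Y$ is the conditional $U$-quantile. If the coupling is VaR-calibrated, then $A:=\Id_{\{U>\alpha\}}$ marks it. Conversely, a mark satisfies $\{Y<V\}\subseteq\{A=0\}\subseteq\{Y\le V\}$, which implies VaR-calibration. The formula for ES follows from \eqref{eq:RU} and $(Y-V)_+=A(Y-V)$.

The inequality in $(i)$ says that $(\nu-\eta)/\alpha$ is stochastically dominated by the law of $V$. Conditioning a marked coupling on $A=0$ and on $A=1$ thus gives $(i)$ and $(ii)$. Conversely, choose $W_0\sim(\nu-\eta)/\alpha$ with $W_0\le V$, take $A$ independent of $(X,W,W_0)$, and set $Y:=AW+(1-A)W_0$.
\end{proof}

\section{Existence of calibrated couplings}\label{sec:existence}

The first three subsections treat the pair (VaR, ES). The last two treat real-valued functionals.

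\subsection{Couplings above a random barrier}

We begin with the couplings in Lemma~\ref{lem:mark}$(ii)$. For $r<t$ and a finite measure $\eta$, set
\[
\Phi(r,t):=\E\big[(t-Z)_+\Id_{\{V\ge r\}}\big],\qquad
B_\eta(r,t):=\int(t-y)_+\Id_{\{y\ge r\}}\,\eta(\d y).
\]
With $h(y):=\eta[y,\infty)$, Fubini's theorem gives
\begin{equation}\label{eq:Bregman}
B_\eta(r,t)=\int_r^t\big(h(r)-h(y)\big)\,\d y.
\end{equation}
Thus $B_\eta$ is a Bregman divergence, generated by the stop-loss transform of $\eta$ when $\eta$ has finite mean. For a law $\omega$ on $\R$, define
\begin{equation}\label{eq:Delta}
\Delta(\omega):=\sup\sum_i\big(\Phi(r_i,t_i)-B_\omega(r_i,t_i)\big),
\end{equation}
where the supremum is over all finite, possibly empty, families of disjoint bounded intervals $[r_i,t_i)$.

\begin{theorem}[Strassen's theorem with a barrier]\label{thm:barrier}
Let $Z$ be integrable with $V\le Z$, and let $\omega$ be a law with finite mean that stochastically dominates the law of $V$. Then
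\[
\min\;\E\big[(\E[W|X]-Z)_+\big]=\Delta(\omega),
\]
where the minimum is over all couplings $(X,W)$ of $\mu$ and $\omega$ with $W\ge V$, and is attained.
\end{theorem}

For a constant barrier, the inequalities $\Phi\le B_\omega$ reduce to the classical comparison of put prices. In the discrete case they are relatives of the inequalities of Goemans \cite{Goemans} for scheduling with release dates.

\begin{proof}
Write $d:=\Phi-B_\omega$.

\emph{Step 1: lower bound.} Take a coupling with $W\ge V$ and disjoint intervals $[r_i,t_i)$. The events $C_i:=\{V\ge r_i,\,Z<t_i\}$ are disjoint, because $V\in[r_i,t_i)$ on $C_i$. As $W\ge r_i$ on $C_i$,
\[
d(r_i,t_i)\le\E[(t_i-Z)\Id_{C_i}]-\E[(t_i-W)\Id_{C_i}]=\E\big[(\E[W|X]-Z)\Id_{C_i}\big].
\]
Summing over $i$ gives $\Delta(\omega)\le\E[(\E[W|X]-Z)_+]$.

\emph{Step 2: finite supports.} Couplings with $W\ge V$ exist by stochastic dominance, and they form a polytope. Choose one that minimises $\E[(\E[W|X]-Z)^2]$. For an atom $x=(v_x,z_x)$ of $\mu$, let $m_x:=\E[W|X=x]$ and let $w_x$ be the largest value of $W$ coupled with $x$. Put $J:=\{x:m_x>z_x\}$. For $x\in J$ we have $v_x\le z_x<m_x\le w_x$.

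If $x\in J$, no value $w\in[v_x,w_x)$ is coupled with an atom $x'\notin J$. Otherwise, move mass $\varepsilon$ from $(x,w_x)$ and $(x',w)$ to $(x,w)$ and $(x',w_x)$. This preserves the marginals and the barrier, and the derivative of the objective at $\varepsilon=0$ is
\[
-2(w_x-w)\big((m_x-z_x)-(m_{x'}-z_{x'})\big)<0.
\]

Let $[r_i,t_i)$ be the connected components of $\bigcup_{x\in J}[v_x,w_x)$, and let $J_i$ consist of the $x\in J$ whose interval lies in the $i$-th component. The closures $[r_i,t_i]$ are disjoint, and $X\in J_i$ implies $W\in[r_i,t_i]$. By the previous paragraph, $W\in[r_i,t_i)$ implies $X\in J$, and hence $X\in J_i$. Therefore
\[
B_\omega(r_i,t_i)=\E[(t_i-W)\Id_{\{X\in J_i\}}],\qquad\text{while}\qquad
\Phi(r_i,t_i)\ge\E[(t_i-Z)\Id_{\{X\in J_i\}}].
\]
It follows that $\E[(\E[W|X]-Z)_+]=\E[(W-Z)\Id_{\{X\in J\}}]\le\sum_i d(r_i,t_i)$. Note that all endpoints are atoms of $V$ or of $W$.

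\emph{Step 3: general marginals.} Round $V$ and $W\sim\omega$ down, and $Z$ up, to the grid $n^{-1}\mathbb Z$, and project the results onto $[-n,n]$. The resulting variables satisfy $V_n\le Z_n$ and $V_n\st W_n$. Let $d_n$ be the corresponding version of $d$, and let $r<t$ be grid points in $[-n,n]$. Then $(t-Z_n)_+\le(t-Z)_+$. If $r>-n$, then $\{V_n\ge r\}=\{V\ge r\}$ and $\{W_n\ge r\}=\{W\ge r\}$, and $W_n\le W$ on the latter event. Hence $d_n(r,t)\le d(r,t)$. If $r=-n$, then
\[
d_n(-n,t)\le\E[(t-Z)_+]-\E[(t-W_n)_+]\le\lim_{s\to-\infty}d(s,t)+\E|W-W_n|.
\]
This case concerns only the leftmost interval of a family, which can be extended to the left without losing disjointness. By Step 2 there are thus couplings with $W_n\ge V_n$ such that
\[
\E\big[q(V_n,Z_n)(W_n-Z_n)\big]\le\Delta(\omega)+o(1)
\]
for all continuous $q\colon\R^2\to[0,1]$. These couplings are tight, and the variables $W_n-Z_n$ are uniformly integrable. A weak limit point is a coupling of $\mu$ and $\omega$ with $W\ge V$ and $\E[q(X)(W-Z)]\le\Delta(\omega)$. The supremum of the left side over $q$ is $\E[(\E[W|X]-Z)_+]$.
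\end{proof}

\subsection{One-sided problems for VaR and ES}

We first decide whether a conservative coupling exists. Say that a measure $\eta$ \emph{covers} the point $r$ if
\begin{equation}\label{eq:cover}
\eta[r,\infty)\ge\bar F(r)-\alpha\bar G(r)\qquad\text{and}\qquad B_\eta(r,t)\ge\beta\,\Phi(r,t)\quad\text{for all }t>r.
\end{equation}
The integrand of $B_\eta$ is not monotone. Nevertheless, by \eqref{eq:Bregman}, each constraint bounds the survival function of $\eta$ at one point from below by an increasing functional of that survival function. This suggests the following operator on decreasing functions $h\colon\R\to[0,\infty]$:
\begin{multline}\label{eq:Gamma}
(\Gamma h)(x):=\sup_{r\ge x}\,\max\bigg\{\bar F(r)-\alpha\bar G(r),\ \ \sup_{s\le r}\big(h(s)-\nu[s,r)\big),\\
\sup_{t>r}\frac1{t-r}\Big(\beta\,\Phi(r,t)+\int_r^t h(y)\,\d y\Big)\bigg\}.
\end{multline}
The function $\Gamma h$ is decreasing and $\Gamma h\ge h$. We set
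\begin{equation}\label{eq:iteration}
h_0:=0,\qquad h_{n+1}:=\Gamma h_n,\qquad h^*:=\sup_n h_n.
\end{equation}

\begin{proposition}[Conservative couplings]\label{prop:lower}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[$(i)$] The tail measures of conservative marked couplings are exactly the measures $\eta\le\nu$ of mass at most $\beta$ that cover every $r\in\R$.
\item[$(ii)$] Such a measure exists if and only if $h^*\le\min\{\beta,\bar F\}$. In that case $h^*(r)=\eta^*[r,\infty)$ for one such measure $\eta^*$, and $\eta^*/\beta\st\eta/\beta$ for every other one.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ The tail measure of a conservative marked coupling satisfies \eqref{eq:cover} by Lemma~\ref{lem:mark} and Theorem~\ref{thm:barrier}. Conversely, let $\eta\le\nu$ have mass at most $\beta$ and cover every $r$. Dividing the second inequality of \eqref{eq:cover} by $t-r$ and letting $t\to\infty$ gives $\eta[r,\infty)\ge\beta\bar G(r)$. Hence $\eta$ has mass $\beta$, and $\eta/\beta$ stochastically dominates the law of $V$. Moreover $\Delta(\eta/\beta)=0$. Theorem~\ref{thm:barrier} and Lemma~\ref{lem:mark} give the required coupling.

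$(ii)$ Let $\mathcal H$ be the set of decreasing $h$ with $0\le h\le\min\{\beta,\bar F\}$ and $\Gamma h\le h$. By \eqref{eq:top} and \eqref{eq:Bregman}, the function $\eta[\,\cdot\,,\infty)$ belongs to $\mathcal H$ for every $\eta$ as in $(i)$. Conversely, $h\in\mathcal H$ vanishes at $+\infty$ and satisfies $0\le h(s)-h(r)\le\nu[s,r)$ for $s<r$. It is thus left-continuous and equals $\eta[\,\cdot\,,\infty)$ for a measure $\eta\le\nu$ of mass at most $\beta$. The first and third terms of \eqref{eq:Gamma} show that $\eta$ covers every $r$.

As $\Gamma$ preserves order, induction gives $h^*\le h$ for all $h\in\mathcal H$. By monotone convergence, $\Gamma$ commutes with increasing limits, so $\Gamma h^*=h^*$. Hence $\mathcal H$ is non-empty if and only if $h^*\le\min\{\beta,\bar F\}$, and then $h^*$ is its least element.
\end{proof}

For the opposite side, the best tail measure is the upper tail of $\nu$.

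\begin{proposition}[Unavoidable over-prediction]\label{prop:upper}
Let Assumption~\ref{asm} hold and suppose that a VaR-calibrated coupling exists. Then
\[
\min\;\E\big[(Z-\ES(Y|X))_+\big]=\Delta(\nu^+)+\E[Z]-\ES(\nu),
\]
where the minimum is over all VaR-calibrated couplings, and is attained.
\end{proposition}

\begin{proof}
Take a marked coupling with tail measure $\eta$, and let $(X,W')$ be as in Lemma~\ref{lem:mark}$(ii)$. By \eqref{eq:top} there is $W\sim\nu^+$ with $W\ge W'\ge V$, so that $\E[W|X]\ge\ES(Y|X)$. Also by \eqref{eq:top}, the measure $\beta\nu^+$ inherits condition $(i)$ of Lemma~\ref{lem:mark} from $\eta$. Every coupling $(X,W)$ of $\mu$ and $\nu^+$ with $W\ge V$ therefore yields a marked coupling with $\ES(Y|X)=\E[W|X]$. It remains to minimise
\[
\E\big[(Z-\E[W|X])_+\big]=\E\big[(\E[W|X]-Z)_+\big]+\E[Z]-\ES(\nu)
\]
over these couplings, which is done by Theorem~\ref{thm:barrier}.
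\end{proof}

\subsection{Calibration of VaR and ES}

The two one-sided solutions have different tail measures, and a mixture of them is in general not calibrated. To combine them we use a continuous form of the marriage theorem.

\begin{proposition}[Selections of random sets -- \cite{Artstein}]\label{prop:Artstein}
Let $K$ be a random non-empty closed subset of $\R$ with $\P(K\subseteq O)\le\nu(O)$ for all open $O\subseteq\R$. Then, on an extension of the probability space, there is $Y\sim\nu$ with $Y\in K$ a.s.
\end{proposition}

\begin{proposition}[Splicing]\label{prop:splice}
Let Assumption~\ref{asm} hold and let $\ell\le u$ belong to $L^1(\mu)$. Suppose that one VaR-calibrated coupling satisfies $\ES(Y|X)\ge\ell(X)$ and that another satisfies $\ES(Y|X)\le u(X)$. Then some VaR-calibrated coupling satisfies both inequalities.
\end{proposition}

\begin{proof}
The laws $\pi$ of marked couplings $(X,A,Y)$ form a convex and weakly compact set, since the laws of $(X,A)$ and of $Y$ are fixed and the support constraint is closed. Let $m_\pi\in L^1(\mu)$ be defined by $m_\pi(X)=\ES(Y|X)$. For $q\in L^\infty(\mu)$, the map
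\[
\pi\longmapsto\int q\,m_\pi\,\d\mu=\beta^{-1}\E_\pi[q(X)AY]
\]
is affine and continuous. For continuous $q$, continuity follows from uniform integrability. A general $q$ is the $\mu$-a.e.\ limit of uniformly bounded continuous functions, and the corresponding maps converge uniformly in $\pi$, as the laws of $X$ and $Y$ are fixed. Hence $\{m_\pi\}$ is convex and weakly compact in $L^1(\mu)$.

Suppose that this set misses the closed convex set $\{\theta:\ell\le\theta\le u\}$. By the Hahn-Banach theorem, there is $q\in L^\infty(\mu)$ such that, with $I:=\{q>0\}$,
\begin{equation}\label{eq:separate}
\int q\,m_\pi\,\d\mu<\int_I q\,\ell\,\d\mu+\int_{I^c}q\,u\,\d\mu\qquad\text{for all }\pi.
\end{equation}
Mark the two given couplings and glue them along $(X,A)$. Call their losses $Y_1$ and $Y_2$, so that $\ES(Y_1|X)\ge\ell(X)$ and $\ES(Y_2|X)\le u(X)$. Define the random interval
\[
K:=\begin{cases}
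[Y_1,\infty)&\text{if }A=1\text{ and }X\in I,\\
[V,Y_2]&\text{if }A=1\text{ and }X\notin I,\\
(-\infty,Y_2]&\text{if }A=0.
\end{cases}
\]
Let $O\ne\R$ be an open interval. If $O$ is bounded above, then $K\subseteq O$ excludes the first case and implies $Y_2\in O$. If $O=(a,\infty)$, then $K\subseteq O$ excludes the third case and implies $Y_1\ge\min K>a$. In both situations $\P(K\subseteq O)\le\nu(O)$. As $K$ is connected, summing over components extends this inequality to all open sets.

Proposition~\ref{prop:Artstein} gives $Y\sim\nu$ with $Y\in K$. The triple $(X,A,Y)$ is a marked coupling, and its law satisfies $m_\pi\ge\ell$ on $I$ and $m_\pi\le u$ on $I^c$. This contradicts \eqref{eq:separate}.
\end{proof}

We can now state the main result.

\begin{theorem}[Strassen's theorem for VaR and ES]\label{thm:main}
Let $\nu$ be a law on $\R$ with finite mean, and let $\mu$ be the law of a pair $(V,Z)$ with $Z$ integrable. A calibrated coupling of $\mu$ and $\nu$ exists if and only if $V\le Z$ a.s.\ and the following two conditions hold.
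\begin{enumerate}
\item[\rm(C1)] The functions in \eqref{eq:iteration} satisfy $h_n\le\min\{\beta,\bar F\}$ for all $n$.
\item[\rm(C2)] For $W\sim\nu^+$ and every finite, possibly empty, family of disjoint bounded intervals $[r_i,t_i)$,
\[
\sum_i\Big(\E\big[(t_i-Z)_+\Id_{\{V\ge r_i\}}\big]-\E\big[(t_i-W)_+\Id_{\{W\ge r_i\}}\big]\Big)\le\ES(\nu)-\E[Z].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A calibrated coupling satisfies $V\le Z$, is conservative, and has no over-prediction. Propositions~\ref{prop:lower} and~\ref{prop:upper} then give (C1) and (C2). Conversely, (C1) gives a conservative coupling by Proposition~\ref{prop:lower}. Hence Proposition~\ref{prop:upper} applies, and (C2) gives a VaR-calibrated coupling with $\ES(Y|X)\ge Z$. Apply Proposition~\ref{prop:splice} with $\ell(v,z)=u(v,z)=z$.
\end{proof}

For empirical distributions, a single pass replaces the iteration. Both sides of the second inequality in \eqref{eq:cover} are then piecewise linear in $t$, so covering a point amounts to finitely many linear inequalities.

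\begin{corollary}[Finitely supported marginals]
Let $V\le Z$, and let $V$, $Z$ and $Y$ take values in $\{x_1<\dots<x_n\}$. Start from $\eta=0$. For $i=n,\dots,1$, add to $\eta$ the leftmost part of $(\nu-\eta)|_{[x_i,\infty)}$, taking the least mass for which $\eta$ covers $x_i$. Condition {\rm(C1)} holds if and only if every step is possible and the final mass is at most $\beta$. In that case it suffices to check {\rm(C2)} for endpoints in $\{x_1,\dots,x_n\}$.
\end{corollary}

\begin{proof}
A measure $\eta\le\nu$ that covers $x_1,\dots,x_n$ covers every point. Call it admissible if, in addition, its mass is at most $\beta$. By Proposition~\ref{prop:lower}, (C1) holds if and only if an admissible measure exists. In particular, success of the procedure implies (C1).

Conversely, let $\eta$ be the current measure before step $i$, and assume inductively that some admissible $\eta'$ satisfies $\eta'\ge\eta$. Replace $(\eta'-\eta)|_{[x_i,\infty)}$ by the leftmost part of $(\nu-\eta)|_{[x_i,\infty)}$ of the same mass. The new $\eta'$ covers $x_j$ for $j>i$, because $\eta$ does. It covers $x_j$ for $j\le i$, because mass has moved to the left within $[x_i,\infty)$, where the integrands in \eqref{eq:cover} are decreasing. Thus step $i$ is possible, and its result is dominated by the new admissible $\eta'$. The last claim follows from Steps 1 and 2 in the proof of Theorem~\ref{thm:barrier}.
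\end{proof}

\subsection{Monotone risk functionals}

In this subsection and the next, the forecast is a real variable $Z$ with law $\mu$. For a non-elicitable functional, calibration need not be a convex constraint, so the separation argument of Proposition~\ref{prop:splice} is not available. We show that monotonicity can take its place.

Fix a measurable $\psi\colon\R\to[1,\infty)$. Let $\M$ be the set of laws that integrate $\psi$, with the distance $\|\rho-\rho'\|_\psi:=\int\psi\,\d|\rho-\rho'|$ and the $\sigma$-field generated by the evaluation maps.

\begin{definition}[Monotone functional]\label{def:monotone}
A \emph{monotone functional} is an interval-valued map $T=[T^-,T^+]$ on $\M$ whose endpoints $T^-\le T^+$ are measurable and increasing for $\st$, with $T^-$ lower and $T^+$ upper semicontinuous for $\|\cdot\|_\psi$. We identify $T$ with $T^\pm$ if the endpoints agree.
\end{definition}

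The interval of $\alpha$-quantiles is an example, with $\psi=1$. So is every finite law-invariant convex risk measure on an atomless $L^p$ space, $1\le p<\infty$, with $\psi(y)=1+|y|^p$, since it is continuous for the $p$-Wasserstein distance \cite{KSZ}. This covers ES.

\begin{definition}[Calibrated model]
A \emph{model} for $(\mu,\nu)$ consists of $Y\sim\nu$, a $\sigma$-field $\G$, and a $\G$-measurable $Z\sim\mu$, on some probability space. Adapting the terms of \cite{NZ}, we call it \emph{sub-calibrated} if $Z\le T^+(Y|\G)$ a.s., \emph{super-calibrated} if $Z\ge T^-(Y|\G)$ a.s., and \emph{calibrated} if both hold.
\end{definition}

\begin{theorem}[Calibration of monotone functionals]\label{thm:monotone}
Let $T$ be as in Definition~\ref{def:monotone}, let $\nu\in\M$, and let $\mu$ be any law on $\R$. A calibrated model exists if and only if a sub-calibrated model and a super-calibrated model exist. The same is true if all three models are required to have $\G=\sigma(Z)$.
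\end{theorem}

The proof uses a comonotonic rearrangement to reach a setting in which Perron's method applies, in the spirit of the theory of M-functions \cite{Rheinboldt}.

\begin{proof}
Only sufficiency needs an argument. Let $P$ and $Q$ be the conditional laws of $Y$ in a sub- and a super-calibrated model, glued along $Z$. Their mean measures are $\E[P]=\E[Q]=\nu$. All random objects below are measurable for $\G:=\sigma(Z,P,Q)$, which equals $\sigma(Z)$ in the restricted case, and all statements hold almost surely.

At a given sample point, call $\rho\in\M$ \emph{high} if $T^+(\rho)\ge Z$ and \emph{low} if $T^-(\rho)\le Z$. The high laws form a closed upper set, the low laws form a closed lower set, and every law is high or low. It suffices to find a random law $R$ with $\E[R]=\nu$ that is both high and low, since we may then draw $Y$ from $R$.

\emph{Step 1: a family of random laws.} Let $\bar P$ be the law of $\nu(-\infty,y)+U\nu\{y\}$, where $y$ is drawn from $P$ and $U$ is an independent uniform variable. Define $\bar Q$ likewise. Then $\E[\bar P]=\E[\bar Q]$ is Lebesgue measure on $[0,1]$, and $\Fq_\nu$ maps $\bar P$ to $P$ and $\bar Q$ to $Q$ \cite{Rueschendorf}. Here we put $\Fq_\nu(0):=-\infty$ and $\Fq_\nu(1):=+\infty$. For a $[0,1]$-valued random variable $t$, define the deterministic increasing functions
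\[
a_t(x):=1-\E\big[t\,\bar P(x,1]\big],\qquad b_t(x):=\E\big[(1-t)\,\bar Q[0,x]\big],\qquad x\in[0,1].
\]
Let $P^t$ be the image of $\bar P$ under $\Fq_\nu\circ a_t$, let $Q^t$ be the image of $\bar Q$ under $\Fq_\nu\circ b_t$, and set
\[
R^t:=tP^t+(1-t)Q^t.
\]
The measures $\E[t\bar P]$ and $\E[(1-t)\bar Q]$ have no atoms. Thus $a_t$ maps the first to Lebesgue measure on $[1-\E[t],1]$, and $b_t$ maps the second to Lebesgue measure on $[0,1-\E[t]]$. Consequently $\E[R^t]=\nu$. In particular $R^t\in\M$, with $P^t\in\M$ on $\{t>0\}$ and $Q^t\in\M$ on $\{t<1\}$.

Since $b_t(x)\le x\le a_t(x)$, the law $R^t$ is high on $\{t=1\}$ and low on $\{t=0\}$. Since $a_t$ and $b_t$ decrease with $t$,
\begin{equation}\label{eq:order}
s\le t\quad\Longrightarrow\quad P^t\st P^s,\quad Q^t\st Q^s,\quad\text{and}\quad R^t\st R^s\ \text{ on }\{s=t\}.
\end{equation}

\emph{Step 2: monotone limits.} Let $t_n\downarrow t$. We claim that $R^t$ is high wherever $R^{t_n}$ is high for all large $n$. On $\{t=1\}$ this is known. On $\{0<t<1\}$, the law $t_nP^t+(1-t_n)Q^t$ dominates $R^{t_n}$ and converges to $R^t$ for $\|\cdot\|_\psi$. On $\{t=0\}$, the law $t_nP^{t_n}+(1-t_n)Q^t$ dominates $R^{t_n}$, and its distance from $R^t=Q^t$ is at most
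\[
\int\psi\,\d(t_nP^{t_n})+t_n\int\psi\,\d Q^t.
\]
The second term tends to zero. The measures $\E[\Id_{\{t=0\}}t_nP^{t_n}]$ are bounded by $\nu$, and their masses tend to zero. So on $\{t=0\}$ the first term tends to zero in $L^1$, and almost surely along a subsequence. Closedness proves the claim. Symmetrically, if $t_n\uparrow t$, then $R^t$ is low wherever $R^{t_n}$ is low for all large $n$.

\emph{Step 3: an extremal choice.} Let $\mathcal U$ be the set of $t$ for which $R^t$ is high. It contains $1$. It is closed under pairwise minima by \eqref{eq:order}, and under decreasing limits by Step 2. Hence some $t^*\in\mathcal U$ has minimal expectation. Let $N$ be the event that $R^{t^*}$ is not low, and note that $t^*>0$ on $N$. We show that $\P(N)=0$.

Put $t':=t^*-\frac12t^*\Id_N$. Let $\mathcal L$ be the set of $t$ with $t'\le t\le t^*$ for which $R^t$ is low on $\{t>t'\}$. It contains $t'$, and it is closed under pairwise maxima and increasing limits for the same reasons. Choose $s\in\mathcal L$ with maximal expectation. On $N\cap\{s=t^*\}$ the law $R^s$ is low and dominates $R^{t^*}$, which is impossible. Thus $0<s<t^*\le1$ on $N$.

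Suppose that $R^s$ is not high on a subset of $N$ of positive probability. As the high laws form a closed set, there are $\varepsilon>0$ and an event $D\subseteq N$ of positive probability on which $s+\varepsilon\le t^*$ and on which
\[
(s+\varepsilon)P^s+(1-s-\varepsilon)Q^s
\]
is not high, and hence is low. Let $\tilde s:=s+\varepsilon\Id_D$. By \eqref{eq:order}, $R^{\tilde s}$ is dominated by the displayed law on $D$, and by $R^s$ off $D$. So $\tilde s\in\mathcal L$, contradicting the choice of $s$.

Therefore $R^s$ is high on $N$. Off $N$ we have $s=t^*$, so $R^s$ dominates $R^{t^*}$ and is high as well. Thus $s\in\mathcal U$. Since $s\le t^*$, with strict inequality on $N$, the choice of $t^*$ forces $\P(N)=0$.
\end{proof}

\begin{corollary}[Order convexity]
Let $T$ and $\nu$ be as in Theorem~\ref{thm:monotone}. If $\mu_1\st\mu\st\mu_2$, and both $(\mu_1,\nu)$ and $(\mu_2,\nu)$ have calibrated models, then so does $(\mu,\nu)$.
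\end{corollary}

\begin{proof}
Add an independent uniform variable to $\G$ in each model. The forecast with law $\mu_1$ can then be raised, and the forecast with law $\mu_2$ lowered, to a forecast with law $\mu$. This gives a super- and a sub-calibrated model.
\end{proof}

\subsection{Expected Shortfall alone}

We now solve both one-sided problems for $T=\ES$, with arbitrary $\G$. One of them is decided by the following rule. It is modelled on the curtain couplings of \cite{BJ} and, like the pairwise signals of \cite{KCW}, uses conditional laws with at most two atoms.

\begin{definition}[Pairing rule]
Let $\mu$ and $\nu$ be finitely supported measures on $\R$ of equal mass. While they are non-zero, repeat the following step. Let $z$ be the largest atom of $\mu$, and let $a$ be the largest atom of $\nu$ with $a\le z$. If there is no such $a$, the rule \emph{fails}. If $\nu$ has no atom above $z$, put $\rho:=\delta_a$. Otherwise, let $b$ be its smallest atom above $z$ and put
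\[
\rho:=\rho_{z;a,b}:=(1-p)\delta_a+p\,\delta_b,\qquad p:=\beta\,\frac{z-a}{b-a}.
\]
Subtract from $(\mu,\nu)$ the largest multiple of $(\delta_z,\rho)$ that leaves both measures non-negative. The rule \emph{succeeds} if it reaches $(0,0)$.
\end{definition}

Each step exhausts an atom, so the number of steps is at most the total number of atoms. Note that $\ES(\rho_{z;a,b})=z$.

\begin{proposition}[Exactness of the pairing rule]\label{prop:rule}
Finitely supported laws $\mu$ and $\nu$ have a super-calibrated model for ES if and only if the pairing rule succeeds.
\end{proposition}

\begin{proof}
\emph{Step 1: a polyhedral cone.} Let $w$ range over the atoms of $\mu$, and $x,y$ over the atoms of $\nu$. A \emph{cell} is either a point cell $(\delta_w,\delta_x)$ with $x\le w$, or a pair $(\delta_w,\rho_{w;x,y})$ with $x<w<y$, which we denote by $(w;x,y)$. Let $\mathcal C$ be the convex cone generated by the cells.

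If a law $\sigma$ on the atoms of $\nu$ has $\ES(\sigma)\le w$, then $(\delta_w,\sigma)\in\mathcal C$. Indeed, by \eqref{eq:RU}, $\sigma$ lies in the intersection of the simplex with a half-space on which $\ES\le w$. The vertices of this polytope have at most two atoms. For $x<y$, the ES of $(1-p)\delta_x+p\delta_y$ is $x+\min\{p/\beta,1\}(y-x)$, so each vertex gives a mixture of cells. Taking expectations, we see that a super-calibrated model exists only if $(\mu,\nu)\in\mathcal C$. Conversely, a representation by cells defines such a model, with $\G$ generated by the cell. In particular, success of the rule is sufficient.

Now let $(\mu,\nu)\in\mathcal C$ be non-zero, of any mass, and let $z$ be as in the rule. The atom $a$ exists, since every cell with forecast $z$ charges $(-\infty,z]$. We shall show that
\begin{equation}\label{eq:local}
(\mu,\nu)-\varepsilon(\delta_z,\rho)\in\mathcal C\qquad\text{for some }\varepsilon>0.
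\end{equation}
This suffices. As $\mathcal C$ is closed, there is a largest such $\varepsilon$. If it exhausted no atom, then \eqref{eq:local}, applied to the remainder, would increase it. So each step of the rule stays in $\mathcal C$, and the rule succeeds by induction.

\emph{Step 2: tight cells.} The cone $\mathcal C$ is defined by finitely many inequalities of the form $\int f\,\d\nu'\le\int k\,\d\mu'$. Fix one that holds with equality at $(\mu,\nu)$. To prove \eqref{eq:local}, it is enough to show that $\int f\,\d\rho\ge k(z)$.

Call a cell \emph{tight} if it gives equality. Every atom of $\mu$ and of $\nu$ occurs in a tight cell. Moving a loss atom of a tight cell downwards keeps it in $\mathcal C$, so $f$ is increasing. For $x<y$, let $L_{xy}$ be the affine function that agrees with $f$ at $x$ and $y$, and let $s_{xy}\ge0$ be its slope. Put
\[
H_{xy}(w):=f(x)+\beta s_{xy}(w-x)=\alpha f(x)+\beta L_{xy}(w).
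\]
For an atom $w$ of $\mu$ with $x\le w<y$, we have $H_{xy}(w)=\int f\,\d\rho_{w;x,y}\le k(w)$. We use two facts.
\begin{enumerate}
\item[(a)] If $(w;x,y)$ is tight, then $f\le L_{xy}$ at all atoms above $w$. This follows by replacing $y$ with such an atom.
\item[(b)] If $(w;x',y')$ is tight, $x<y'<y$, and $f(y')<L_{xy}(y')$, then $H_{x'y'}\ge H_{xy}$ on $[w,\infty)$.
\end{enumerate}
To see (b), note that $L_{x'y'}-L_{xy}$ is negative at $y'$ and, by (a), non-negative at $y$. So it has positive slope and is negative at $x$. Thus $L_{x'y'}(x)<f(x)$, and (a) forces $x\le w$. Therefore $H_{xy}(w)\le k(w)=H_{x'y'}(w)$, and (b) follows from the order of the slopes.

\emph{Step 3: the cell chosen by the rule is tight.} If some point cell $(\delta_z,\delta_x)$ is tight, then $k(z)=f(x)\le f(a)\le\int f\,\d\rho$. Otherwise, choose a tight cell $(z;x,y)$ with $y$ minimal. In this case $b$ exists and $\int f\,\d\rho=H_{ab}(z)$.

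Suppose that $y>b$. Then $f(b)<L_{xy}(b)$, by (a) and the minimality of $y$. Since $b$ exceeds every atom of $\mu$, it occurs in a tight cell of the form $(w;x',b)$ with $w\le z$. By (b), $H_{x'b}(z)\ge H_{xy}(z)=k(z)$. So $(z;x',b)$ is tight, a contradiction. Hence $y=b$, and $x\le a$.

If $f(a)\ge L_{xb}(a)$, then $L_{ab}(z)\ge L_{xb}(z)$, and thus $H_{ab}(z)\ge H_{xb}(z)=k(z)$. Assume instead that $f(a)<L_{xb}(a)$. Then $x<a$ and $s_{ab}>s_{xb}$, so it suffices to find one point of $[a,z]$ at which $H_{xb}\le H_{ab}$. Consider a tight cell in which $a$ occurs. If it has the form $(w;x',a)$, then (b) gives
\[
H_{xb}(a)\le H_{x'a}(a)=\alpha f(x')+\beta f(a)\le f(a)=H_{ab}(a).
\]
Otherwise its forecast $w$ lies in $[a,z]$, and it is either $(\delta_w,\delta_a)$ or $(w;a,y')$ with $y'\ge b$. In the latter case $f(y')\le L_{xb}(y')\le L_{ab}(y')$ by (a), so $s_{ay'}\le s_{ab}$. In both cases $H_{xb}(w)\le k(w)\le H_{ab}(w)$, as required.
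\end{proof}

For $Y\sim\nu$ bounded from below and $Z\sim\mu$, let $\nu_n$ and $\mu_n$ be the finitely supported laws of
\[
Y_n:=\min\{\lfloor nY\rfloor/n,\,n\}\qquad\text{and}\qquad Z_n:=\max\big\{-n,\,\min\{\lceil nZ\rceil/n,\,n\}\big\}.
\]

\begin{theorem}[Laws of conditional Expected Shortfall]\label{thm:ES}
Let $\mu$ and $\nu$ be laws on $\R$ with finite means, and let the support of $\nu$ be bounded from below. Then $\mu$ is the law of $\ES(Y|\G)$, for some $Y\sim\nu$ and some $\sigma$-field $\G$, if and only if
\begin{enumerate}
\item[$(i)$] $\int(z-t)_+\,\mu(\d z)\le\int(y-t)_+\,\nu^+(\d y)$ for all $t\in\R$, and
\item[$(ii)$] the pairing rule succeeds for $(\mu_n,\nu_n)$ for every $n\ge1$.
\end{enumerate}
If $\mu$ and $\nu$ are finitely supported, $(ii)$ may be replaced by success of the rule for $(\mu,\nu)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:monotone} and Proposition~\ref{prop:rule}, it suffices to show that $(i)$ characterises the existence of a sub-calibrated model, and $(ii)$ that of a super-calibrated model.

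In a sub-calibrated model, define $A$ as in the proof of Lemma~\ref{lem:mark}, conditioning on $\G$. Then $A$ is independent of $\G$, and under $\P(\,\cdot\,|A=1)$ the conditional mean of $Y$ given $\G$ is $\ES(Y|\G)\ge Z$. Jensen's inequality and \eqref{eq:top} give $(i)$. Conversely, $(i)$ is the increasing convex order, so by \cite{Strassen} there are $Z\sim\mu$ and $W\sim\nu^+$ with $\E[W|Z]\ge Z$. Take $W_0\sim\nu^-$ and a Bernoulli$(\beta)$ variable $A$, independent of each other and of $(Z,W)$. Then $Y:=AW+(1-A)W_0$ has law $\nu$, and $\ES(Y|Z)=\E[W|Z]\ge Z$.

In a super-calibrated model, $\ES(Y_n|\G)\le\min\{Z,n\}\le Z_n$, so $(ii)$ follows from Proposition~\ref{prop:rule}. Conversely, $(ii)$ gives pairs $(Z_n,K_n)$, where $Z_n\sim\mu_n$ and $K_n$ is a random law with $\E[K_n]=\nu_n$ and $\ES(K_n)\le Z_n$. All $K_n$ are carried by one half-line $[c,\infty)$. As $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, these pairs are tight, and a limit point $(Z,K)$ satisfies $Z\sim\mu$ and $\E[K]=\nu$. By Fatou's lemma, applied to quantile functions, ES is weakly lower semicontinuous on the laws carried by $[c,\infty)$. Hence $\ES(K)\le Z$ a.s., and drawing $Y$ from $K$ gives a super-calibrated model.
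\end{proof}

\section{Applications}\label{sec:app}

We return to forecasts $X=(V,Z)$ of the pair. A conservative coupling describes an institution that reports VaR correctly and whose reported ES is never too small.

\subsection{Optimal couplings for quantile scores}

Without constraints, the comonotonic coupling minimises the expected value of every score $S_g$ \cite{PV}. That coupling is in general not conservative. Simultaneous optimality nevertheless survives when the MK problem is restricted to conservative couplings.

\begin{theorem}[Optimal conservative coupling]
Let Assumption~\ref{asm} and {\rm(C1)} hold, and let $\eta^*$ be the measure with survival function $h^*$. There is a conservative coupling that minimises $\E[S_g(V,Y)]$ over all conservative couplings, simultaneously for all increasing $g$ for which $g(V)$ and $g(Y)$ are integrable. The minimum is
\[
\int g\,\d\eta^*-\beta\int g\,\d\nu.
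\]
\end{theorem}

\begin{proof}
For a marked coupling with tail measure $\eta$, we have $S_g(V,Y)=(\beta-A)\big(g(V)-g(Y)\big)$. Since $A$ is independent of $V$,
\[
\E[S_g(V,Y)]=\E[(A-\beta)g(Y)]=\int g\,\d\eta-\beta\int g\,\d\nu.
\]
By Proposition~\ref{prop:lower}, $\eta^*$ is the stochastically smallest tail measure of a conservative marked coupling.
\end{proof}

\subsection{Best- and worst-case average Expected Shortfall}

In a conservative coupling, $\E[Z]-\E[\ES(Y|X)]$ is the average capital held in excess of the true conditional ES. The next result gives its exact range when only the marginals are known.

\begin{theorem}[Sharp bounds on the average ES]
Let Assumption~\ref{asm} and {\rm(C1)} hold. The values of $\E[\ES(Y|X)]$ over all conservative couplings form the interval
\[
\Big[\ \frac1\beta\int y\,\eta^*(\d y),\ \ \ES(\nu)-\Delta(\nu^+)\ \Big].
\]
\end{theorem}

\begin{proof}
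By Lemma~\ref{lem:mark}, $\E[\ES(Y|X)]=\beta^{-1}\int y\,\eta(\d y)$. By Proposition~\ref{prop:lower}, the possible tail measures form a convex set with stochastically least element $\eta^*$. The values thus form an interval, and its left endpoint is as stated and is attained.

For a conservative coupling, $Z-\ES(Y|X)\ge0$, so Proposition~\ref{prop:upper} gives $\E[\ES(Y|X)]\le\ES(\nu)-\Delta(\nu^+)$. To attain this bound, let $m(X)$ be the conditional ES of a minimiser in Proposition~\ref{prop:upper}. Apply Proposition~\ref{prop:splice} with $\ell(X)=\min\{m(X),Z\}$ and $u(X)=Z$. The resulting coupling is conservative and satisfies
\[
\E[\ES(Y|X)]\ge\E[Z]-\E[(Z-m(X))_+]=\ES(\nu)-\Delta(\nu^+).\qedhere
\]
\end{proof}

\end{document}
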